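# Exact Minimax Limits to Quantum Semiparametric Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semiparametric Helstrom and Holevo bounds of Tsang, Albarelli, and Datta hold in any dimension, but they constrain only unbiased measurements, and their attainability in infinite dimensions was left open. We determine the exact asymptotic minimax error around every state of every convex family of density operators, for every affine parameter. Nothing is assumed about bias, dimension, rank, compactness, or continuity. The answer is an upper envelope of the Holevo bound. On a closed family, one state-independent sequence of measurements attains it at a dense $G_\delta$ set of states, and at every state under a tail condition. For a scalar parameter, a fixed single-copy measurement attains the supremum of the Helstrom bound. For a vector parameter, we construct a compact family whose asymptotic minimax error strictly exceeds the supremum of the Holevo bound, so exceptional states do occur.

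## I. Introduction

An experimenter who probes a large quantum system seldom has a finite list of parameters that describes its state, and usually wants only a few numbers from it. Tsang, Albarelli, and Datta [1] built a theory for this situation. Their main theorem bounds the error of any locally unbiased measurement by the squared norm of an efficient influence operator, called the generalized Helstrom bound (GHB). They also extended Holevo's bound [2] to this setting. Two of the problems they left open are to replace unbiasedness by a minimax criterion and to decide attainability in infinite dimensions.

Both problems are well understood for smooth models of finite-dimensional systems [3–6], and recent work in that setting treats tests [7] and polynomial functionals [8]. In infinite dimensions there is an asymptotic theory for pure states [9], and the semiparametric bounds have been developed further in Ref. [10]. We know of no general result that identifies the attainable error when the states are mixed and both the tangent space and its orthocomplement are infinite-dimensional.

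Here we solve both problems for convex families and affine parameters. This class includes expectation values under any number of linear constraints, moments of classical optical states, and incoherent imaging. The main step is to assemble the influence operators at different states into observables that are unbiased on the whole family.

Several ingredients are borrowed. Convex duality for scalar linear functionals is a classical method [11]. It does not apply directly to Holevo's objective function, which is not concave in the state. Our local lower bound is modeled on Ref. [12] and combines the van Trees approach to the Holevo bound [13] with purifications [14]. The joint measurement is of the Arthurs–Kelly type [15]. The factor of two for the pretty good measurement is known [16], and such measurements have been combined with minimax arguments in shadow tomography [17].

## II. Preview of the results

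Suppose that $N$ copies of an unknown state in a family $\mathbf G$ are given, and that $\beta:\mathbf G\to\mathbb R^q$ is to be estimated. A measurement is any positive operator-valued measure (POVM) on the $N$ copies with outcome $\check\beta\in\mathbb R^q$. Its error, and the minimax error on a subfamily $\mathbf C$, are

$$
\mathsf E_N(\sigma)=\mathbb E_\sigma|\check\beta-\beta(\sigma)|^2,\qquad
\mathsf R_N(\mathbf C)=\inf_{\text{measurements}}\ \sup_{\sigma\in\mathbf C}\mathsf E_N(\sigma).
$$

A cost matrix $W$ is absorbed by replacing $\beta$ with $\sqrt W\beta$. Reference [1] proves $N\mathsf E_N\ge\mathsf X\ge\tilde{\mathsf H}$ for locally unbiased measurements, where $\mathsf X$ is the Holevo bound and $\tilde{\mathsf H}$ is the GHB.

Let $\mathbf G$ be convex and $\beta$ affine. For a scalar parameter we prove

$$
\lim_{N\to\infty}N\mathsf R_N(\mathbf G)=\sup_{\mathbf G}\tilde{\mathsf H}.
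$$

For general $q$, shrink the family toward a state $\rho\in\mathbf G$ and define

$$
\mathbf G_t(\rho)=(1-t)\rho+t\mathbf G,\qquad
\mathsf X^+(\rho)=\lim_{t\downarrow0}\ \sup_{\mathbf G_t(\rho)}\mathsf X. \tag{1}
$$

The set $\mathbf G_t(\rho)$ does not shrink with $N$, and it retains all the nuisance parameters of $\mathbf G$. Our main result, Theorem 3, states that $N\mathsf R_N(\mathbf G_t(\rho))$ tends to $\mathsf X^+(\rho)$ as $N\to\infty$ and then $t\to0$.

Always $\mathsf X^+\ge\mathsf X$, and Sec. VI A gives examples of equality. The inequality can be strict. Take the diagonal qutrit states with $|p_1-p_2|\le p_0$, and let $\beta=p_1-p_2$. At $p=(0,\frac12,\frac12)$, every submodel has $\partial\beta=0$, so $\mathsf X=0$, whereas $\mathsf X^+=1$.

Section III fixes the definitions, and Sec. IV proves a local theorem that does not need a convex family. Section V treats convex families. Section VI gives examples in optics, including one in which $\sup_{\mathbf G}\mathsf X$ cannot be attained.

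## III. Geometric setting

### A. Amplitudes and submodels

Let $\mathcal H$ be a separable Hilbert space, and let $\mathcal K$ be its Hilbert–Schmidt operators, with $(u|v)=\operatorname{tr}u^\dagger v$. An *amplitude* of a state $\sigma$ is a $u\in\mathcal K$ with $uu^\dagger=\sigma$. States carry the trace-norm topology.

Fix $\rho$ and put $\psi=\sqrt\rho$. Holevo's space $\mathcal Y_\rho$ is the completion of the bounded self-adjoint operators under $\langle g,h\rangle=\operatorname{Re}\operatorname{tr}\rho gh$, with norm $\|\cdot\|_\rho$. Its zero-mean subspace is $\mathcal Z_\rho$. The map $h\mapsto h\psi$ identifies $\mathcal Y_\rho$ with a closed real subspace of $\mathcal K$. Let $\Pi$ be the projection onto it with respect to $\operatorname{Re}(\cdot|\cdot)$.

A *submodel* through $\rho$ is a curve $\rho_t\in\mathbf G$, $0\le t<t_0$, with amplitudes

$$
u_t=\psi+tv/2+o(t),\qquad v=0\ \text{on}\ \ker\rho. \tag{2}
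$$

Its *score* is $S=\Pi v\in\mathcal Z_\rho$, so that $\partial_t\operatorname{tr}\rho_th=\langle S,h\rangle$ at $t=0$ for bounded $h$. Equation (2) is the quantum form of differentiability in quadratic mean, and it is how we make the smoothness assumption of Ref. [1] precise.

### B. Helstrom and Holevo bounds

For $Y\in\mathcal Y_\sigma^q$, let $\Gamma_\sigma(Y)_{jk}=\operatorname{tr}\sigma Y_jY_k-\operatorname{tr}\sigma Y_j\operatorname{tr}\sigma Y_k$. Let $\mathcal M$ be the set of complex $q\times q$ matrices $M\ge0$ with $\operatorname{Re}M=I$. Define

$$
V^M_\sigma(Y)=\sum_{jk}M_{jk}\Gamma_\sigma(Y)_{jk},\qquad V_\sigma=V_\sigma^I,
$$

$$
\chi_\sigma(Y)=V_\sigma(Y)+\|\operatorname{Im}\Gamma_\sigma(Y)\|_1=\max_{M\in\mathcal M}V^M_\sigma(Y).
$$

Each $V^M_\sigma(Y)$ is nonnegative, convex in $Y$, and concave in $\sigma$. Also $V\le\chi\le2V$.

Given a collection of submodels through $\rho$, an *influence operator* is a $\delta\in\mathcal Z_\rho^q$ such that $\beta(\rho_t)=\beta(\rho)+t\langle S,\delta\rangle+o(t)$ along each of them. If $\mathcal D$ is the set of influence operators, the bounds of Ref. [1] are

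$$
\tilde{\mathsf H}(\rho)=\inf_{\delta\in\mathcal D}V_\rho(\delta),\qquad
\mathsf X(\rho)=\inf_{\delta\in\mathcal D}\chi_\rho(\delta),
$$

with $\inf\emptyset=\infty$. Unless a collection is specified, all submodels of $\mathbf G$ are used.

We use Fan's minimax theorem [19] in the following form. If a real function is concave and continuous in a variable ranging over a compact convex set, and convex in a second variable ranging over a convex set, then the maximum over the first and the infimum over the second commute. Since $V^{(1-\epsilon)M+\epsilon I}\ge(1-\epsilon)V^M$, it follows that

$$
\inf_{\mathcal B}\chi_\rho=\sup_{M\in\mathcal M,\ M>0}\ \inf_{\mathcal B}V_\rho^M \tag{3}
$$

for every nonempty convex $\mathcal B\subseteq\mathcal Y_\rho^q$.

## IV. Local minimax theorem

The first theorem removes unbiasedness from the bounds of Ref. [1]. The family need not be convex, and the parameter need not be affine.

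**Theorem 1.** *Fix a collection of submodels through $\rho$ whose scores form a convex cone, and suppose that its Holevo bound $\mathsf X$ is finite.*

*(a) For every $\epsilon>0$ there is a finite subcollection $F$ with*

$$
\liminf_{N\to\infty}N\mathsf R_N\big(\{\rho_{1/\sqrt N}:(\rho_t)\in F\}\big)\ge\mathsf X-\epsilon .
$$

*(b) One sequence of measurements has $\limsup_NN\mathsf E_N(\rho_{1/\sqrt N})\le\mathsf X$ along every submodel in the collection.*

*Proof.* See Appendices A and B. ∎

Part (b) rests on the following joint measurement, which is also needed later.

**Lemma 1.** *Let $A$ be a vector of bounded observables, $\rho$ a state, and $\epsilon>0$. There are a constant $c$ and $N$-copy measurements with outcomes $T$ such that, for all $N$ and all states $\sigma$,*

$$
N\,\mathbb E_\sigma|T-\operatorname{tr}\sigma A|^2\le\chi_\rho(A)+\epsilon+c\big(\|\sigma-\rho\|_1+N^{-1/2}\big).
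$$

*Proof.* See Appendix B. ∎

Theorem 1(b) controls the error only at distance $O(N^{-1/2})$ from a known state. In infinite dimensions, preliminary tomography cannot in general locate the state at any prescribed rate. The next section avoids the need for such a rate.

## V. Convex families

In this section $\mathbf G$ is any convex family, and $\beta$ is any affine parameter unless stated otherwise. Section V A constructs globally unbiased observables. Sections V B and V C find the minimax errors, Sec. V D makes the measurement independent of $\rho$, and Sec. V E treats polynomial parameters.

### A. Globally unbiased observables

An *observable on $\mathbf G$* is an element $Y$ of the closure of the bounded self-adjoint operators in the product space $\prod_{\sigma\in\mathbf G}\mathcal Y_\sigma$. This closure is a linear subspace, so it is the same for the product of the norm topologies and for the product of the weak topologies. By spectral truncation, any self-adjoint operator with finite second moments on $\mathbf G$ is an example. Passing to limits shows that $\operatorname{tr}\sigma Y_j$ and $\operatorname{tr}\sigma Y_jY_k$ are affine in $\sigma$.

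Let $\mathcal U$ be the convex set of vectors $Y$ of observables on $\mathbf G$ with

$$
\operatorname{tr}\sigma Y=\beta(\sigma)\ \text{ for all }\sigma\in\mathbf G,\qquad\sup_{\sigma\in\mathbf G}V_\sigma(Y)<\infty.
$$

If $Y\in\mathcal U$, then $|\beta(\sigma)-\beta(\tau)|^2\le4V_{(\sigma+\tau)/2}(Y)$. Hence $\beta$ and $\|Y\|_\sigma$ are bounded on $\mathbf G$.

**Lemma 2.** *If $Y\in\mathcal U$, then $\beta$ is continuous, and $Y-\beta(\rho)$ is an influence operator at every $\rho\in\mathbf G$.*

*Proof.* Treat each component separately. For $x=\sqrt\sigma B$ with $\sigma\in\mathbf G$ and $B$ bounded, define $Yx$ as the limit along bounded approximants of $Y$. Every amplitude $u$ of $\sigma$ has this form, with $\|Yu\|=\|Y\|_\sigma$. The identity

$$
\beta(\sigma)-\beta(\rho)=\operatorname{Re}(Yu+Y\psi\,|\,u-\psi) \tag{4}
$$

follows by the same limit. It gives continuity, because $\|\sqrt\sigma-\sqrt\rho\|^2\le\|\sigma-\rho\|_1$.

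Along a submodel, $(Yu_t-Y\psi|x)=(u_t-\psi|Yx)\to0$ for every $x$ as above. The vectors $Yu_t$ are bounded and $v$ lies in the closed span of these $x$, so $(Yu_t-Y\psi|v)\to0$. The right side of Eq. (4) is therefore $t\langle Y,S\rangle+o(t)$. ∎

The next lemma goes in the opposite direction.

**Lemma 3.** *Let $\mathbf C=\mathbf G_t(\rho)$ with $0<t\le1$, and suppose that*

$$
\ell=\min\Big\{\sup_{\mathbf C}\mathsf X,\ \liminf_NN\mathsf R_N(\mathbf C)\Big\}<\infty .
$$

*For each invertible $M\in\mathcal M$ there is a $Y\in\mathcal U$ with $V^M_\sigma(Y)\le\ell$ for all $\sigma\in\mathbf C$. Consequently $\inf_{\mathcal U}\chi_\rho\le\ell$.*

*Proof.* Let $F\subseteq\mathbf G$ be a finite set containing $\rho$, and put $\Delta=(1-t)\rho+t\operatorname{conv}F$. Let $\mathcal A_F$ be the set of vectors $A$ of bounded observables with $\operatorname{tr}\tau A=\beta(\tau)$ for all $\tau\in F$. It is nonempty because $\beta$ is affine.

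Take $\sigma$ in the relative interior of $\Delta$. Each $\tau\in F$ is dominated by a multiple of $\sigma$. If $\sum_\tau c_\tau=0$, then $\sum_\tau c_\tau\tau=\sqrt\sigma K\sqrt\sigma$ for a bounded self-adjoint $K$ that vanishes on $\ker\sigma$. The line $\sigma+s\sum_\tau c_\tau\tau$ is thus a submodel in $\Delta$, with amplitude $\sqrt\sigma(I+sK)^{1/2}$.

The scores of these lines form a linear space. Their Holevo bound is at most $\mathsf X(\sigma)$, and by Theorem 1(a) it is at most $\liminf_NN\mathsf R_N(\mathbf C)$. Their influence operators are the solutions of the finitely many continuous linear equations $\operatorname{tr}\tau\delta=\beta(\tau)-\beta(\sigma)$. Bounded operators are dense in $\mathcal Y_\sigma$, and hence in this affine subspace of finite codimension. Therefore

$$
\inf_{A\in\mathcal A_F}V^M_\sigma(A)\le\ell. \tag{5}
$$

For a boundary point $\sigma$ and an interior point $\sigma_0$, concavity gives $(1-s)V^M_\sigma\le V^M_{(1-s)\sigma+s\sigma_0}$. So Eq. (5) holds on all of $\Delta$.

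Fan's theorem now yields, for each $\epsilon\in(0,1)$, one $A_{F,\epsilon}\in\mathcal A_F$ with $V^M_\sigma(A_{F,\epsilon})\le\ell+\epsilon$ throughout $\Delta$. Concavity at $(1-t)\rho+t\tau$ gives

$$
V_\tau(A_{F,\epsilon})\le\frac{\ell+1}{t\,\lambda_{\min}(M)},\qquad\tau\in F .
$$

As $F$ increases and $\epsilon\to0$, the net $A_{F,\epsilon}$ is eventually bounded in each $\mathcal Y_\tau^q$. Along a universal subnet it converges weakly in all these spaces to some $Y$. The means pass to the limit, and $V_\tau$ and $V^M_\sigma$ are weakly lower semicontinuous. Hence $Y\in\mathcal U$ and $V^M_\sigma(Y)\le\ell$ on $\mathbf C$. The last claim follows from Eq. (3). ∎

### B. Minimax error on the whole family

**Theorem 2.** *For every $q$,*

$$
\sup_{\mathbf G}\mathsf X\le\liminf_NN\mathsf R_N(\mathbf G)\le\sup_NN\mathsf R_N(\mathbf G)\le2\sup_{\mathbf G}\tilde{\mathsf H}. \tag{6}
$$

*For $q=1$,*

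$$
\lim_NN\mathsf R_N(\mathbf G)=\sup_NN\mathsf R_N(\mathbf G)=\sup_{\mathbf G}\tilde{\mathsf H}. \tag{7}
$$

*If the value in Eq. (7) is finite, some single-copy POVM is unbiased on all of $\mathbf G$ and has variance at most that value.*

*Proof.* The first inequality follows from Lemma 3 with $t=1$ and Lemma 2. The last inequality is proved in Appendix C.

Let $q=1$ and $t=1$. If $\ell=\infty$, all terms in Eq. (7) are infinite. Otherwise take $Y$ from Lemma 3, so that $V_\sigma(Y)\le\ell$ on $\mathbf G$. Lemma 2 gives $\sup_{\mathbf G}\tilde{\mathsf H}\le\ell$.

The POVMs on a compact metric space form a compact set under weak-operator convergence of the integrals of continuous functions. So the spectral measures of bounded approximants of $Y$ have a cluster point $E$ among the POVMs on $[-\infty,\infty]$. In each state $\sigma\in\mathbf G$, their means tend to $\beta(\sigma)$ and their second moments tend to $\|Y\|_\sigma^2$. By uniform integrability of the outcome and lower semicontinuity of its second moment, $E$ has mean $\beta(\sigma)$ and variance at most $\ell$. The sample mean gives $N\mathsf R_N(\mathbf G)\le\ell$ for every $N$. Together with the definition of $\ell$, this proves Eq. (7). ∎

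### C. The exact limit at each state

**Theorem 3.** *For every convex $\mathbf G$, every affine $\beta$, and every $\rho\in\mathbf G$,*

$$
\lim_{t\downarrow0}\liminf_NN\mathsf R_N(\mathbf G_t(\rho))
=\lim_{t\downarrow0}\limsup_NN\mathsf R_N(\mathbf G_t(\rho))
=\mathsf X^+(\rho)=\inf_{Y\in\mathcal U}\chi_\rho(Y). \tag{8}
$$

*Proof.* By Lemma 3, the last quantity is at most each of the others. In particular, all four are infinite if $\mathcal U$ is empty, so assume that it is not.

For $Y\in\mathcal U$, the first and second moments are affine and bounded on $\mathbf G$. Lemma 2 then gives $\mathsf X(\sigma)\le\chi_\sigma(Y)\le\chi_\rho(Y)+O(t)$ uniformly on $\mathbf G_t(\rho)$. This proves the last equality.

It remains to bound the minimax error from above. For bounded $A$, write $\beta-A$ for the parameter $\beta(\sigma)-\operatorname{tr}\sigma A$. Given $0<\epsilon<1$, choose $Y\in\mathcal U$ with $\chi_\rho(Y)<\mathsf X^+(\rho)+\epsilon$. Choose a bounded $A$ that satisfies the same inequality and has $\|Y-A\|^2_\rho<\epsilon$. For small $t$, we have $\|Y-A\|_\sigma^2\le\epsilon$ on $\mathbf C=\mathbf G_t(\rho)$. Applying Lemma 2 to $Y-A$ gives

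$$
\chi_\rho(A)\le\mathsf X^+(\rho)+\epsilon,\qquad\sup_{\mathbf C}\tilde{\mathsf H}_{\beta-A}\le\epsilon. \tag{9}
$$

Use a fraction $\sqrt\epsilon$ of the copies to estimate $\beta-A$, by Theorem 2 for the family $\mathbf C$. Restricting to a subfamily cannot increase the GHB. Use the other copies to estimate $\operatorname{tr}\sigma A$ by Lemma 1, and add the two estimates. For any convex $\mathbf C$ that satisfies Eq. (9) and lies close enough to $\rho$, Minkowski's inequality gives

$$
\limsup_N\sqrt{N\mathsf R_N(\mathbf C)}\le\sqrt{\frac{\mathsf X^+(\rho)+3\epsilon}{1-\sqrt\epsilon}}+\sqrt{2\sqrt\epsilon}. \tag{10}
$$

Let $t\to0$ and then $\epsilon\to0$. ∎

The Holevo bound is therefore exact at $\rho$ if and only if its infimum is unchanged when the influence operators are restricted to those that come from $\mathcal U$.

### D. State-independent measurements

Say that $Y\in\mathcal U$ has *light tails* at $\rho$ if, for every $\epsilon>0$, some bounded $A$ satisfies $\|Y-A\|_\sigma\le\epsilon$ for all $\sigma\in\mathbf G$ in a neighborhood of $\rho$. Bounded operators qualify, as do self-adjoint operators whose fourth moments are bounded on $\mathbf G$.

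**Theorem 4.** *There are one sequence of measurements and a meager set $\mathbf N\subseteq\mathbf G$ such that*

$$
\limsup_NN\mathsf E_N(\sigma_N)\le\mathsf X^+(\rho) \tag{11}
$$

*whenever $\rho\in\mathbf G\setminus\mathbf N$ and $\sigma_N\to\rho$ in $\mathbf G$. Equation (11) also holds at every $\rho$ where the infimum in Eq. (8) is approached by observables with light tails.*

If $\mathbf G$ is closed, Baire's theorem shows that $\mathbf G\setminus\mathbf N$ contains a dense $G_\delta$ set. By Theorem 3, the right side of Eq. (11) cannot be lowered at any state.

*Proof.* We may assume $\mathcal U\ne\emptyset$, so $\beta$ is bounded and continuous. Appendix D constructs one sequence of measurements such that

$$
\limsup_NN\mathsf E_N(\sigma_N)\le\limsup_NN\mathsf R_N(\mathbf G\cap U) \tag{12}
$$

for all $\rho$, all $\sigma_N\to\rho$, and all balls $U$ around $\rho$. By Eq. (10), it suffices to establish Eq. (9) for arbitrarily small $\epsilon$, with $\mathbf C=\mathbf G\cap U$ for some ball $U$. Light tails give this directly, by Lemma 2.

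For the first claim, let $A$ range over vectors of finite Hermitian matrices with rational real and imaginary parts in a fixed basis. This countable set is dense in every $\mathcal Y^q_\rho$. For rational $t\in(0,1]$, define

$$
f_{A,t}(\rho)=\sup_NN\mathsf R_N(\mathbf G_t(\rho)),
$$

where the error refers to the parameter $\beta-A$. For fixed $N$, the estimates may be confined to a bounded set. The error at $(1-t)\rho+t\tau$ is then continuous in $\rho$, uniformly in $\tau$ and in the measurement. Hence $f_{A,t}$ is a supremum of continuous functions, and each set $\{f_{A,t}\le2\epsilon\}$ is closed in $\mathbf G$. Let $\mathbf N$ be the union of the boundaries of these sets over all $A$, $t$, and rational $\epsilon>0$. It is meager.

Take $\rho\notin\mathbf N$ and a small rational $\epsilon$. As in the proof of Theorem 3, some $A$ and $t$ from these countable sets satisfy Eq. (9) on $\mathbf G_t(\rho)$. Theorem 2 gives $f_{A,t}(\rho)\le2\epsilon$. Since $\rho\notin\mathbf N$, this inequality holds on a ball around $\rho$. Theorem 3 gives $\tilde{\mathsf H}_{\beta-A}\le f_{A,t}$ at every state. So Eq. (9) holds on that ball with $2\epsilon$ in place of $\epsilon$. ∎

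### E. Polynomial parameters

**Corollary 1.** *Let $\beta_j(\sigma)=\operatorname{tr}\sigma^{\otimes k}K_j$ with bounded self-adjoint $K_j$, and let $\beta^\rho$ be the affine approximation of $\beta$ at $\rho$. The two limits in Eq. (8) for $\beta$ equal the value of $\mathsf X^+(\rho)$ for $\beta^\rho$. One sequence of measurements satisfies Eq. (11) at every $\rho$ where the tail condition of Theorem 4 holds for $\beta^\rho$.*

*Proof.* Each component of $\beta-\beta^\rho$ has a bounded symmetric kernel whose one-copy marginal in the state $\sigma$ has operator norm $O(\|\sigma-\rho\|_1)$. Average the kernel over all $k$-subsets of $n$ copies, as in Ref. [8]. Disjoint subsets are uncorrelated. A fraction $O(1/n)$ of the pairs of subsets share exactly one copy, and their covariance is the variance of the marginal. A fraction $O(n^{-2})$ share more. The average is therefore unbiased, with variance $O(\|\sigma-\rho\|_1^2/n+n^{-2})$.

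Measuring these averages on separate small fractions of the copies converts an estimator of $\beta$ into one of $\beta^\rho$, and conversely. The cost vanishes in the limits taken in Eqs. (8) and (12). Finally, Eq. (12) requires only that $\beta$ be bounded. ∎

## VI. Examples in optics

### A. Quadratures with side information

Section VI A of Ref. [1] asks whether the bound for a mean quadrature $\beta=\operatorname{tr}\sigma Y$ is attainable when the mean of another quadrature $Z$ is known. The answer is yes under a moment bound. Let

$$
\mathbf G=\{\sigma:\operatorname{tr}\sigma Z=\zeta,\ \operatorname{tr}\sigma(a^\dagger a)^2<K\}.
$$

The observables $Y-w(Z-\zeta)$ belong to $\mathcal U$ and have bounded fourth moments.

After centering, they are the only influence operators. Indeed, the zero-mean operators that equal a constant plus a finite matrix in the number basis are dense in $\mathcal Z_\rho$. Among them, fix $B$ with $\langle B,Z\rangle\ne0$ and take any $S$ with $\langle S,Z\rangle=0$. By the implicit function theorem, the normalized amplitude $(I+tS/2+sB/2)\psi$ gives a state in $\mathbf G$ for some $s=O(t^2)$. The scores are thus dense in the orthocomplement of $Z-\zeta$ in $\mathcal Z_\rho$.

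It follows that $\mathsf X^+=\mathsf X$. By Theorem 4, one sequence of measurements attains

$$
V_\rho(Y)-\frac{\langle Y,Z-\zeta\rangle^2}{V_\rho(Z)}
$$

at every $\rho\in\mathbf G$. The same argument attains the Holevo bound for several quadratures at once. For the family of all states, Corollary 1 likewise attains the purity bound of Ref. [1] in infinite dimensions.

### B. Incoherent imaging

The one-photon states produced by arbitrary incoherent sources in a fixed interval form a convex family, and each source moment is an affine parameter [1]. Direct imaging estimates a moment with error $O(1/N)$. By Theorem 2, $\sup\tilde{\mathsf H}$ is finite and is the exact minimax constant. One fixed measurement applied to each photon attains it, and adaptive or collective measurements cannot lower it.

### C. A family on which the Holevo bound is not attained

Equation (7) suggests that the first inequality in Eq. (6) should always be an equality. This is false.

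**Theorem 5.** *There are a compact convex family $\mathbf G$ and a finite vector of expectation values $\beta$ such that*

$$
\sup_{\mathbf G}\mathsf X<\liminf_NN\mathsf R_N(\mathbf G)<\infty.
$$

*Proof.* See Appendix E. ∎

The construction mixes coherent states with their phase conjugates, whose commutators cancel [18]. The cancellation holds only on average. For every $N$, the family contains states in which a bounded expected number of copies carries all the variance, so the imbalance between the two kinds of copies remains significant.

If Eq. (11) held at every state of this family, compactness would give $\limsup_NN\mathsf R_N(\mathbf G)\le\sup_{\mathbf G}\mathsf X$. The exceptional set in Theorem 4 therefore cannot be removed.

## VII. Conclusion

For convex families and affine parameters, the semiparametric Holevo bound becomes an exact minimax limit once it is replaced by the envelope $\mathsf X^+$. No regularity condition is needed at a given state. Over a whole family, the Helstrom bound is always exact for one parameter, whereas the Holevo bound can fail for several, by at most a factor of two.

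Some of the measurements are obtained by compactness, and we have not addressed their implementation. For nonconvex families and for nonpolynomial parameters such as the entropy, we have proved only the local Theorem 1.

## Appendix A: Proof of Theorem 1(a)

**Lemma 4.** *Let $\Phi_h$, $h\in\mathbb R^q$, be a smooth family of unit vectors, and let $g$ be a real Schwartz function with $\int g^2=1$. Suppose that $D_j\Phi=\partial_j\Phi-(\Phi|\partial_j\Phi)\Phi$ is bounded on the support of $g$, and put*

$$
J_{jk}=4\int\big[\partial_jg\,\partial_kg+g^2(D_j\Phi|D_k\Phi)\big]dh .
$$

*For every affine map $\theta:\mathbb R^q\to\mathbb R^q$, every invertible $M\in\mathcal M$, and every measurement with outcome $T$,*

$$
\int g^2\,\mathbb E_h|T-\theta(h)|^2dh\ge\frac{(\operatorname{div}\theta)^2}{\sum_{jk}(M^{-1})_{jk}J_{jk}}.
$$

*Proof.* By truncation and Naimark dilation, we may take the $T_j$ to be commuting bounded self-adjoint operators. Consider the square-integrable vector-valued functions

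$$
\xi_j=g(T_j-\theta_j)\Phi,\qquad\eta_j=2(\partial_jg)\Phi+2gD_j\Phi .
$$

Since $(\Phi|\partial_j\Phi)$ is imaginary, integrating $\partial_j[g^2(\Phi|(T_j-\theta_j)\Phi)]$ and summing over $j$ gives $\operatorname{div}\theta=\operatorname{Re}(\xi|\eta)$. The Cauchy–Schwarz inequality bounds its square by $(\xi|M\xi)(\eta|M^{-1}\eta)$. The Gram matrix of $\xi$ is real, so the first factor is the average error. The Gram matrix of $\eta$ is $J$. ∎

**Lemma 5.** *If two curves of states $\rho_t,\rho_t'$ satisfy Eq. (2) with the same score, then $\|\rho_t^{\otimes N}-\rho_t'^{\otimes N}\|_1\to0$ for $t=N^{-1/2}$.*

*Proof.* The difference $w=v'-v$ has $\Pi w=0$, so $w\psi+\psi w^\dagger=0$. In an eigenbasis of $\rho$, this reads $w_{jk}\sqrt{\lambda_k}+\sqrt{\lambda_j}\,\overline{w_{kj}}=0$. As $w$ vanishes on $\ker\rho$, we have $w_{jk}=0$ unless $\lambda_j\lambda_k>0$. On the remaining indices, the matrix $-iw_{jk}/\sqrt{\lambda_j}$ is Hermitian. For any $\epsilon>0$, a finite truncation $B$ of it satisfies $\|w-i\psi B\|<\epsilon$.

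Now $u_te^{itB/2}$ is an amplitude of $\rho_t$ within $\epsilon t/2+o(t)$ of $u_t'$. States with amplitudes $u,u'$ have $N$-copy trace-norm distance at most $2\sqrt N\|u-u'\|$. The upper limit in question is therefore at most $\epsilon$. ∎

*Choice of directions.* Fix an invertible $M\in\mathcal M$. Let $\mathcal T$ be the closed span of the scores and $\mathcal T^\perp$ its orthocomplement in $\mathcal Z_\rho$. The set $\mathcal D$ is a translate of $(\mathcal T^\perp)^q$. Let $\delta$ minimize $V_\rho^M(\delta)=(\delta\psi|M\delta\psi)$ on it, with value $\mathsf X_M$.

Put $v=M\delta\psi$ and $S_j=\Pi v_j$. Then $(\psi|v_j)=0$, and the first-order condition gives $S_j\in\mathcal T$. Moreover,

$$
2\sum_j\langle S_j,\delta_j\rangle-(v|M^{-1}v)=\mathsf X_M. \tag{A1}
$$

Add a small element of $\mathcal T\psi$ to each $v_j$, so that $S_j=S_j^+-S_j^-$ with $S_j^\pm$ in the cone and the left side of Eq. (A1) is at least $\mathsf X_M-\epsilon$.

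*An auxiliary pure-state model.* For $h\in[-L,L]^q$, define

$$
w_h=L\sum_j(S_j^++S_j^-)\psi+\sum_jh_jv_j,\qquad\theta(h)=\langle\Pi w_h,\delta\rangle .
$$

Each $\Pi w_h$ lies in the cone. Let $\phi_h$ be the normalization of $\psi+w_h/(2\sqrt N)$, and put $\Phi_h=\phi_h^{\otimes N}$. Uniformly on the cube,

$$
4(D_j\Phi|D_k\Phi)=4N(D_j\phi|D_k\phi)\to(v_j|v_k).
$$

Choose $g$ supported in the cube with $\int|\nabla g|^2=O(L^{-2})$, and take $L$ large. Lemma 4, Eq. (A1), and the inequality $x^2/y\ge2x-y$ show that, for large $N$, every measurement estimates $\theta(h)$ with average error at least $\mathsf X_M-2\epsilon$.

*Return to the submodels.* Given any estimator $\check\beta$, let $T$ be the projection of $\sqrt N(\check\beta-\beta(\rho))$ onto a closed ball whose interior contains $\theta([-L,L]^q)$. The function $\mathbb E_h|T-\theta(h)|^2$ is Lipschitz in $h$, uniformly in $N$ and in the measurement, because $T$ and $D_j\Phi$ are bounded. Its maximum on a suitable fixed finite grid is thus at least $\mathsf X_M-3\epsilon$.

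For each grid point, choose a submodel in the collection with score $\Pi w_h$. By Lemma 5, its $N$-copy state at $t=N^{-1/2}$ differs by $o(1)$ from the state with amplitude $\Phi_h$. Also $\sqrt N(\beta(\rho_t)-\beta(\rho))\to\theta(h)$, so for large $N$ the projection does not increase the error. The worst scaled error of $\check\beta$ over these submodels is therefore at least $\mathsf X_M-3\epsilon-o(1)$. Finally, $\sup_M\mathsf X_M=\mathsf X$ by Eq. (3). ∎

## Appendix B: Proofs of Lemma 1 and Theorem 1(b)

Let $F_j=N^{-1/2}\sum_nA_j^{(n)}$, where $A_j^{(n)}$ acts on copy $n$. Put $\Omega=\operatorname{Im}\Gamma_\rho(A)$ and $\Sigma=|\Omega|+\epsilon I/q$. Prepare a pointer with canonical pairs $(Q_j,P_j)$ in the centered real Gaussian wavefunction with covariances $\Sigma/2$ for $Q$ and $\Sigma^{-1}/2$ for $P$. Apply $U=e^{-iF\cdot P}$ and measure $T=Q/\sqrt N$.

In the momentum representation,

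$$
U^\dagger Q_jU=Q_j+\int_0^1e^{isF\cdot P}F_je^{-isF\cdot P}ds
=Q_j+F_j+\frac i2\sum_k[F_k,F_j]P_k+O(N^{-1/2}|P|^2),
$$

because double commutators of the $F_j$ have operator norm $O(N^{-1/2})$. The operator $\frac i2[F_k,F_j]$ is an average of $N$ bounded independent terms with mean $\operatorname{Im}\Gamma_\sigma(A)_{jk}$. Up to a root-mean-square error $O(\|\sigma-\rho\|_1+N^{-1/2})$, the vector $\sqrt N(T-\operatorname{tr}\sigma A)$ is therefore

$$
(F-\sqrt N\operatorname{tr}\sigma A)+(Q+\Omega P).
$$

The two terms are centered and act on independent systems. Their total mean square is

$$
V_\sigma(A)+\tfrac12\operatorname{tr}\Sigma+\tfrac12\operatorname{tr}\Omega^\top\Omega\,\Sigma^{-1}\le V_\sigma(A)+\|\Omega\|_1+\epsilon .
$$

Since $V_\sigma(A)=V_\rho(A)+O(\|\sigma-\rho\|_1)$, Lemma 1 follows.

For Theorem 1(b), let $\delta$ minimize the convex, continuous, coercive function $\chi_\rho$ on $\mathcal D$. Choose bounded zero-mean $A_m\to\delta$ and apply Lemma 1 with $\epsilon=1/m$. Let $m\to\infty$ so slowly that the constant $c$ and the operator norms of $A_m$ are $O(N^{1/4})$. Along any submodel in the collection, with $t=N^{-1/2}$,

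$$
\operatorname{tr}\rho_tA_m=2\operatorname{Re}(A_m\psi|u_t-\psi)+O(N^{1/4}t^2)=t\langle S,\delta\rangle+o(t).
$$

As $\|\rho_t-\rho\|_1=O(t)$, the estimator $\beta(\rho)+T$ has the required error. ∎

## Appendix C: The last inequality in Eq. (6)

Assume $\sup_{\mathbf G}\tilde{\mathsf H}<\infty$. Since $\mathsf X\le2\tilde{\mathsf H}$, Lemma 3 gives $\mathcal U\ne\emptyset$, so $\beta$ is bounded. Restrict the outcomes to a closed ball containing $\beta(\mathbf G)$. The POVMs on it form a compact convex set. By Fan's theorem, it suffices to bound the optimal average error for each prior with finitely many atoms $\rho_i$ and weights $\pi_i>0$.

Put $\bar\rho=\sum_i\pi_i\rho_i$. As in the proof of Lemma 3, some bounded $A$ is unbiased at every $\rho_i$ and has $V_{\bar\rho}(A)\le\tilde{\mathsf H}(\bar\rho)+\epsilon$. By concavity, its average $\bar A$ over the copies satisfies

$$
\sum_{i,j}\pi_i\operatorname{tr}\rho_i^{\otimes N}\big(\bar A_j-\beta_j(\rho_i)\big)^2\le V_{\bar\rho}(A)/N. \tag{C1}
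$$

The rest is the pretty-good-measurement bound of Ref. [16]. Let $\omega=\sum_i\pi_i\rho_i^{\otimes N}$, and define a POVM on its support by $\sqrt\omega E_i\sqrt\omega=\pi_i\rho_i^{\otimes N}$. On outcome $i$, report $\beta(\rho_i)$.

Fix $j$, and put $b_i=\beta_j(\rho_i)$, $B=\sum_ib_iE_i$, and $m_2=\sum_i\pi_ib_i^2$. The form $\{C,C'\}=\operatorname{tr}\sqrt\omega C\sqrt\omega C'$ is positive semidefinite on self-adjoint operators, and $\{C,C\}\le\operatorname{tr}\omega C^2$. The true and reported labels have joint law $\{E_i,E_k\}$, so the error in component $j$ is $2(m_2-\{B,B\})$. The $j$th term of Eq. (C1) is

$$
m_2-2\{B,\bar A_j\}+\operatorname{tr}\omega\bar A_j^2\ge m_2-\{B,B\}.
$$

Summing over $j$ bounds the average error by $2(\tilde{\mathsf H}(\bar\rho)+\epsilon)/N$. ∎

## Appendix D: Proof of Eq. (12)

Let $B_1,B_2,\dots$ enumerate the Hermitian real and imaginary parts of the matrix units in a fixed basis. Put $k=\lceil\ln N\rceil$. For each $i\le k$, measure $B_i$ on $\lceil\sqrt N\rceil$ copies and round the sample mean to the nearest multiple $y_i$ of $1/k$. This uses $o(N)$ copies. By Hoeffding's inequality, the true state belongs to

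$$
\mathbf C_y=\{\tau\in\mathbf G:|\operatorname{tr}\tau B_i-y_i|\le1/k\ \text{for all}\ i\le k\}
$$

except with probability at most $2k\exp(-\sqrt N/8k^2)=o(1/N)$. On the remaining copies, use a measurement whose worst error on $\mathbf C_y$ is within $N^{-2}$ of optimal, with outcomes in a fixed ball containing $\beta(\mathbf G)$. If $\mathbf C_y$ is empty, report any point of the ball.

Suppose that $\sigma_N\to\rho$, and that $\tau_N$ lies in some $\mathbf C_y$ containing $\sigma_N$. Then every matrix element of $\tau_N$ converges to that of $\rho$. For density operators this implies convergence in trace norm [20]. Hence, for any ball $U$ around $\rho$ and all large $N$, every $\mathbf C_y$ containing $\sigma_N$ lies in $U$. It follows that

$$
\mathsf E_N(\sigma_N)\le\mathsf R_{N-o(N)}(\mathbf G\cap U)+o(1/N).\qquad∎
$$

## Appendix E: Proof of Theorem 5

*The family.* A *cell* is an optical mode together with a flag qubit with states $|\pm\rangle$. Let $\tau_z$ be the flag observable, and define

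$$
y_1=\frac{a+a^\dagger}2,\qquad y_2=\tau_z\frac{a-a^\dagger}{2i},\qquad
\omega_\alpha=\frac{|\alpha,+\rangle\langle\alpha,+|+|\bar\alpha,-\rangle\langle\bar\alpha,-|}2,
$$

where $|\alpha\rangle$ is a coherent state. In $\omega_\alpha$, the pair $y$ has mean $\alpha\in\mathbb C\cong\mathbb R^2$, and $y_1^2+y_2^2=a^\dagger a+\frac12$ has mean $|\alpha|^2+\frac12$.

Let $\mathcal H$ be the direct sum of a line $\mathbb C|0\rangle$ and cells indexed by $(k,i)$, with $k\ge1$ and $1\le i\le K$. Let $Y_{ij}$ act as $\sqrt k\,y_j$ on each cell $(k,i)$ and as zero elsewhere. Let $\Theta$ be complex conjugation in the number basis combined with a flip of every flag. Define

$$
\mathbf G=\Big\{\sigma:\Theta\sigma\Theta=\sigma,\ \sum_{ij}\operatorname{tr}\sigma Y_{ij}^2\le B\Big\},\qquad\beta(\sigma)=\operatorname{tr}\sigma Y,
$$

with $K$ and $B$ to be chosen.

The family is convex, and it is compact because $\sum Y_{ij}^2$ has compact resolvent. Since $\Theta$ commutes with each $Y_{ij}$, the matrix $\Gamma_\sigma(Y)$ is real on $\mathbf G$. Lemma 2 gives $\sup_{\mathbf G}\mathsf X\le B$, and Theorem 2 gives $N\mathsf R_N(\mathbf G)\le2B$.

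*One cell with Poisson counts.* Suppose that $n_\pm$ are independent Poisson variables with mean $\lambda/2$. An observer receives the counts and the state $|\alpha\rangle^{\otimes n_+}\otimes|\bar\alpha\rangle^{\otimes n_-}$, and estimates $\lambda\alpha$. We claim that, for some prior, the optimal average error $r$ exceeds

$$
e=\mathbb E\big[\lambda(|\alpha|^2+\tfrac12)\big].
$$

Take $\alpha$ to be circular Gaussian with $\mathbb E|\alpha|^2=s$. Take $\lambda$ independent of $\alpha$ and gamma distributed with shape $\nu$ and rate $b$, so that its mean is $\bar\lambda=\nu/b$. Put

$$
n=n_++n_-,\qquad d=n_+-n_-,\qquad D=2n+1/s .
$$

Given the counts, $\lambda$ has mean $m=(n+\nu)/(1+b)$ and variance $m/(1+b)$, and it is independent of $\alpha$ and of the measurement outcome. Hence

$$
r=\frac{s\bar\lambda}{1+b}+\mathbb E[m^2\mu]\ge s\bar\lambda-s\nu+\mathbb E[m^2\mu],
$$

where $\mu$ is the optimal average error for $\alpha$ given the counts.

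Apply Lemma 4 with $h=\theta=\alpha$ and $\kappa=d/D$, so that $|\kappa|<\frac12$. Here

$$
J=\begin{pmatrix}2D&4id\\-4id&2D\end{pmatrix},\qquad\text{and we take}\qquad M=\begin{pmatrix}1&-i\kappa\\i\kappa&1\end{pmatrix}.
$$

The result is

$$
\mu\ge\frac{1-\kappa^2}{D(1-2\kappa^2)}\ge\frac{1+\kappa^2}{D}.
$$

Since $\mathbb E[d^2|n]=n$, we obtain $\mathbb E[m^2\mu]\ge\mathbb E[m^2/D]+\mathbb E[m^2n/D^3]$. The Cauchy–Schwarz inequality gives

$$
\mathbb E[m^2/D]\ge\frac{\bar\lambda^2}{2\bar\lambda+1/s}\ge\frac{\bar\lambda}2-\frac1{4s}.
$$

As $b\to0$, we have $n\to\infty$ and $m^2n/D^3\to\frac18$ in probability. Fatou's lemma gives

$$
\liminf_{b\to0}(r-e)\ge\frac18-\frac1{4s}-s\nu,
$$

which equals $\frac1{16}$ for $s=8$ and $\nu=\frac1{256}$. Fix a small $b$ with $r>e$.

Now condition the prior on $\lambda,|\alpha|\le L$. For the conditioned prior, the estimates may be taken to have modulus at most $L^2$. Conditioning therefore lowers $r$ by at most $\mathbb E[(|\lambda\alpha|+L^2)^2;\ \max(\lambda,|\alpha|)>L]$. This quantity and the change in $e$ tend to zero as $L\to\infty$. So a compactly supported prior with $r>e$ exists, and we use it from now on.

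*Many cells.* Choose $e<e'<r$ and set $B=Ke'$. For $K$ independent cells with this prior, the optimal total error is $Kr$, since each cell's parameters are independent of all the other cells. By the law of large numbers, the event

$$
\sum_i\lambda_i\big(|\alpha_i|^2+\tfrac12\big)\le B \tag{E1}
$$

has probability tending to one as $K\to\infty$. The loss is $O(K)$, so conditioning on this event leaves an optimal error of at least $Kr-o(K)$. Fix $K$ large enough that this exceeds $B$.

*Return to $N$ copies.* For large $N$ and parameters satisfying Eq. (E1), the state

$$
\sigma=\Big(1-\sum_i\frac{\lambda_i}N\Big)|0\rangle\langle0|+\sum_i\frac{\lambda_i}N\,\omega_{\alpha_i}^{(N,i)}
$$

belongs to $\mathbf G$, where the superscript indicates the cell. It has $\sqrt N\beta(\sigma)=(\lambda_i\alpha_i)_{i\le K}$.

The state $\sigma^{\otimes N}$ can be prepared from the multinomial counts of cells and flags and the corresponding coherent states, by a random permutation that does not involve the parameters. As $N\to\infty$, these counts converge in total variation to the independent Poisson counts above, uniformly on the support of the prior. The loss is bounded, so

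$$
\liminf_NN\mathsf R_N(\mathbf G)>B\ge\sup_{\mathbf G}\mathsf X.\qquad∎
$$
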